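\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\BV}{\mathsf{BV}}
\newcommand{\NLIN}{\mathsf{NLIN}}
\newcommand{\ai}{\mathsf{ai}{\downarrow}}
\newcommand{\sw}{\mathsf{s}}
\newcommand{\qd}{\mathsf{q}{\downarrow}}
\newcommand{\sq}[1]{\langle #1\rangle}
\newcommand{\bef}{\vartriangleleft}
\newcommand{\cop}{\uparrow}
\newcommand{\wk}{\rightsquigarrow}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}

\title{The Limits of Reducing Nondeterminism\\ in Proof Search for $\BV$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
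\noindent
Deep inference gives proof search more choices than the sequent calculus, and side conditions on the rules are used to remove them. We determine how far this can go for $\BV$, which extends multiplicative linear logic with mix and the non-commutative operator seq. We consider all systems whose steps are $\BV$ derivations with at most one atomic interaction, under any side conditions that are preserved when atoms are renamed or identified. Without seq, and also without copar, there is a complete such system in which a structure with $n$ atom occurrences reaches $2^{O(n)}$ structures. For full $\BV$, we prove that every complete such system reaches $2^{\Omega(n\log n)}$ structures in the worst case. This matches unrestricted search up to the constant in the exponent, and it needs no complexity assumption. The construction also shows that provability in $\BV$ is hard, under linear-time reductions, for nondeterministic linear time on random access machines. Thus a $2^{O(n)}$ decision procedure for $\BV$, of any kind, would give one for that whole class.
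\end{abstract}

\section*{Introduction}

An exhaustive proof search that remembers where it has been must still visit every expression that it can reach from its goal. The number of these expressions is therefore a basic measure of a deductive system. In the sequent calculus for multiplicative linear logic, a goal with $n$ atom occurrences reaches $2^{O(n)}$ sequents, because each of them is a set of subformula occurrences.

Deep inference \cite{Gug07} allows rules to rearrange a formula at any depth. This can shorten proofs \cite{BG09}, and it gives deductive systems to new logics. The main example is $\BV$, whose operator seq models the sequential composition of processes \cite{Bru02}. Tiu showed that $\BV$ loses theorems under every bound on the depth of its rules \cite{Tiu06}. The price of this freedom is that a goal can reach as many as $2^{\Theta(n\log n)}$ expressions.

Much work has gone into lowering this price. Focusing has been adapted to deep inference \cite{CGS11}. Kahramano\u{g}ullar{\i} restricted the switch rule to instances that bring dual atoms closer, and established completeness for $\BV$ \cite{Kah06,Kah08} and for multiplicative linear logic and classical logic \cite{Kah14}. Interaction conditions for the seq rule were proposed in \cite{Kah06,KahTh}, and \cite{Kah14} closes by pointing to the difficulty of treating commutative and non-commutative contexts together. Is this a defect of the available techniques, or a property of the logic? The known complexity results do not tell, since $\BV$ and multiplicative linear logic are both NP-complete \cite{Kah08,NS23}.

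We show that it is a property of the logic. We allow any side conditions, even global or uncomputable ones, provided that they are preserved when atoms are renamed or identified. Rules may also be combined into larger steps, each of which annihilates at most one pair of atoms. Such systems bring the search space down to $2^{O(n)}$ when either seq or copar is absent (Proposition~\ref{prop:fragments}). When both are present, \emph{every complete system of this kind has a worst-case search space of size $2^{\Theta(n\log n)}$} (Theorem~\ref{thm:main}). The lower bound extends to calculi with branching rules, if their states keep track of atom occurrences and they generate exactly the correct pairings of atoms (Theorem~\ref{thm:branch}).

These results measure search spaces, and an algorithm need not explore a search space at all. For arbitrary algorithms, we prove that provability in $\BV$ is hard for Grandjean's class $\NLIN$ \cite{Gra94} under linear-time reductions (Theorem~\ref{thm:nlin}). This sharpens the NP-hardness of $\BV$: a structure with $O(n)$ atom occurrences can express $n$ steps of a nondeterministic machine with words of $O(\log n)$ bits.

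Our method rests on one observation. When a copar $(c\otimes A)$ meets an atom $\bar c$, the whole of $A$ takes the place of $\bar c$. With seq, a single pairing of atoms can thus impose two precedences that lie far apart in time. We use the first to force several pairings to describe the same permutation, and the second to move data along this permutation.

In the following, we first collect the facts on $\BV$ that we need. We then show that asking for dual atoms in the redex of the seq rule breaks completeness, and treat the two fragments. After this we give the construction and its two applications. The counting follows the exchange arguments for monotone circuits of Jerrum and Snir \cite{JS82}, with expanders used as in knowledge compilation \cite{BCMS16}. An additional argument is needed because a structure does not record which copy of a repeated atom came from where.

\section{Proof Theory with Seq}

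\begin{defi}
There are countably many \emph{atoms}, which come in dual pairs $a,\bar a$. \emph{Structures} are generated by
\[
R ::= \circ \mid a \mid [R,R] \mid (R\otimes R) \mid \sq{R;R}.
\]
The operators are called \emph{par}, \emph{copar} and \emph{seq}. Structures are identified modulo associativity of all three, commutativity of par and copar, and the laws making $\circ$ a unit for all three. The negation $\bar R$ dualizes the atoms and exchanges par with copar. The \emph{size} of $R$ is its number of atom occurrences. For a set $X$ of occurrences, $R|X$ is obtained by replacing all other occurrences with $\circ$.
\end{defi}

\begin{defi}
System $\BV$ consists of the rules \emph{atomic interaction}, \emph{switch} and \emph{seq}, where $S$ is any context:
\[
\ai\,\frac{S\{\circ\}}{S[a,\bar a]}\qquad
\sw\,\frac{S([R,U]\otimes T)}{S[(R\otimes T),U]}\qquad
\qd\,\frac{S\sq{[R,T];[U,V]}}{S[\sq{R;U},\sq{T;V}]}.
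\]
The structure in the hole of the conclusion is the \emph{redex}. A \emph{derivation} is a chain of rule instances, and a \emph{proof} is a derivation with premise $\circ$. We read derivations bottom-up.
\end{defi}

\begin{thm}[Guglielmi \cite{Gug07}]\label{thm:gug}
\leavevmode
\begin{enumerate}
\item[(i)] Every structure $[R,\bar R]$ is provable. If $S(R\otimes\bar R)$ is provable, then so is $S\{\circ\}$.
\item[(ii)] If $S(R\otimes T)$ is provable, then so is $S\sq{R;T}$.
\item[(iii)] A structure without seq is provable if and only if it is provable in multiplicative linear logic with mix and nullary mix.
\end{enumerate}
\end{thm}

\begin{defi}
For distinct occurrences $u,v$ in a structure, we write $u\bef v$ if their least common ancestor is a seq with $u$ on the left, and $u\cop v$ if it is a copar. We write $u\wk v$ if $u\bef v$ or $u\cop v$.
\end{defi}

\begin{rem}
The following facts on these relations \cite{Gug07} can be read off the syntax tree and the rules.
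\begin{enumerate}
\item[(F1)] The relation $\bef$ is transitive. If $u\cop v\bef z$ or $u\bef v\cop z$, then $u\wk z$.
\item[(F2)] Going up in a derivation, the relations $\bef$ and $\cop$ between surviving occurrences are never lost. The two occurrences in the redex of $\ai$ are related by neither, and they have the same relations to every other occurrence.
\item[(F3)] On a set of at least two occurrences, the graph $\cop$ and its complement are not both connected.
\end{enumerate}
\end{rem}

\begin{defi}
A \emph{linking} $\lambda$ of $R$ is a partition of its occurrences into pairs of dual atoms, called \emph{links}. The structure $R^\lambda$ is obtained by giving each link its own fresh pair of atoms. Structures of this form are \emph{balanced}. The linking is \emph{correct} if $R^\lambda$ is provable. The \emph{precedence graph} of a balanced structure has the links as vertices, and an arc from the link of $u$ to the link of $v$ whenever $u\bef v$. Loops count as cycles.
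\end{defi}

Tracing the occurrences through a proof of $R$ up to the instances of $\ai$ gives a correct linking. We always take a proof together with such a tracing. Thus $R$ is provable if and only if it has a correct linking. The next two lemmas are the simple parts of Retor\'e's cycle criterion \cite{Ret97} that we need.

\begin{lem}\label{lem:paths}
Let $R$ be a provable balanced structure.
\begin{enumerate}
\item[(i)] Its precedence graph is acyclic. It remains so if every copar is replaced with the seq of its components, in any order.
\item[(ii)] Let $Q$ occur in a proof of $R$, and let $u,v$ be occurrences that survive in $Q$. If they are linked, or the precedence graph of $R$ has a path from the link of $u$ to the link of $v$, then $v\wk u$ fails in $Q$.
\end{enumerate}
\end{lem}

\begin{proof}
By (F2), the rules $\sw$ and $\qd$ keep all arcs going up. A link removed by $\ai$ has no loop, and by (F1) and (F2) each of its predecessors has an arc to each of its successors. Hence cycles persist going up, and so do paths between surviving links. Since $\circ$ has no cycle, (i) follows with Theorem~\ref{thm:gug}(ii).

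For linked $u,v$, claim (ii) follows from (F2). Otherwise there is a path from the link of $u$ to that of $v$ in the graph of $Q$. If $v\wk u$, we can order the copars of $Q$ so that $v\bef u$. This contradicts (i) for $Q$.
\end{proof}

\begin{lem}\label{lem:time}
Let $R$ be a structure without copar. If two dual occurrences have no $\bef$-predecessors, then they can be deleted by a derivation with one instance of $\ai$. Consequently, if $R$ is balanced and its precedence graph is acyclic, then $R$ is provable.
\end{lem}

\begin{proof}
Let $X$ be a set of occurrences closed under predecessors, with complement $Y$. By induction on $R$, instances of $\qd$ lead from $R$ up to $\sq{R|X;R|Y}$. For a par, treat both components and apply $\qd$. For $\sq{R_1;R_2}$, the set $X$ lies within $R_1$ or contains $R_1$, so it suffices to treat one component. If $X$ consists of the two given occurrences, then $R|X$ is a redex of $\ai$. For the last claim, repeatedly delete a link without incoming arcs.
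\end{proof}

\begin{lem}[Plugging]\label{lem:plug}
Suppose that $c$ and $\bar c$ occur neither in $S\{\;\}$ nor in $A$. Then $[S\{\bar c\},(c\otimes A)]$ is provable if and only if $S\{A\}$ is provable.
\end{lem}

\begin{proof}
Going up, $(c\otimes A)$ can be moved into the hole of $S$, by $\sw$ at each copar and by $\qd$ at each seq on the way. There $\sw$ and $\ai$ turn $[\bar c,(c\otimes A)]$ into $A$. Conversely, substitute $\bar A$ for $c$ and $A$ for $\bar c$ in a proof. By Theorem~\ref{thm:gug}(i), we obtain first a proof of $[S\{A\},(\bar A\otimes A)]$ and then one of $S\{A\}$.
\end{proof}

\section{Restricting Proof Search}

\subsection{Interaction and the Seq Rule}

The interaction switch of \cite{Kah14} asks that $R$ and $U$ contain dual atoms. Call an instance of $\qd$ \emph{plain} if it merely replaces some $[R,T]$ with $\sq{R;T}$. Tiu's structure $[\sq{[a,b];c},\sq{\bar a;[\bar b,\bar c]}]$ shows that one cannot ask for dual atoms in the redex of every rule instance \cite{Tiu06}. A variation of it shows that exempting the plain instances is not enough.

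\begin{prop}
System $\BV$ becomes incomplete if every instance of $\qd$ that is not plain is required to have a pair of dual atoms in its redex.
\end{prop}

\begin{proof}
Let $B=[\sq{\bar c;e},\sq{\bar d;f}]$ and $C=[\sq{a;c},\sq{b;d}]$. The structure
\[
[\,\sq{[\bar a,\bar b];B},\ \sq{C;[\bar e,\bar f]}\,]
\]
is provable by Lemma~\ref{lem:time}, as all arcs respect the alphabetical order. In a proof, take the lowest instance that changes something other than the relation of $\bar a$ to $\bar b$ or of $\bar e$ to $\bar f$. It is not $\ai$, and its redex is $B$, $C$ or the whole structure. Each of these is a par of two seqs. A switch can only turn it into a copar, and then Theorem~\ref{thm:gug}(ii) gives a plain instance on the same redex with a provable premise. So it suffices to exclude $\qd$ on the whole structure and plain instances on $B$ and $C$.

An instance on the whole structure gives $\sq{X;Y}$ with $X,Y\neq\circ$, and it divides neither $B$ nor $C$. No link can join $X$ to $Y$. But $B$ is linked to $C$, and every other occurrence is linked to one of them, a contradiction. A plain instance on $B$ gives $e\bef\bar d$ or $f\bef\bar c$, and one on $C$ gives $c\bef b$ or $d\bef a$. Each of these closes a cycle of length two.

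Hence the proof contains a non-plain instance of $\qd$ with redex $B$ or $C$. Neither contains dual atoms.
\end{proof}

\subsection{Search Systems}

Since the immediate condition fails, we turn to a class that allows much more elaborate ones.

\begin{defi}
A \emph{step} from $Q$ to $Q'$ is a $\BV$ derivation with conclusion $Q$, premise $Q'$ and at most one instance of $\ai$. A \emph{renaming} is a map on atoms, not necessarily injective, that commutes with negation. A \emph{search system} is a set of steps that is closed under renamings. A chain of steps \emph{visits} the structures at the ends of its steps. A structure is \emph{reachable} from $R$ if it is visited by a chain starting at $R$. The system is \emph{complete} if $\circ$ is reachable from every provable structure.
\end{defi}

\begin{exa}
The rule instances of $\BV$ form a search system. They still do under the interaction, laziness and depth conditions of \cite{Kah14}, and under any condition on the shape of the whole structure. We may even demand that the premise be provable, which removes every dead end. Without closure under renamings no lower bound could hold, since a system could prescribe a single next step for each provable structure.
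\end{exa}

A structure reachable from one of size $n$ can be written as a binary tree with at most $n$ leaves, three kinds of inner nodes and at most $n$ kinds of leaves. So no system reaches more than $2^{O(n\log n)}$ structures. For two fragments, the familiar dynamic programming over subsets can be carried out by a search system.

\begin{prop}\label{prop:fragments}
For structures without copar, and for structures without seq, there is a search system that is complete for this fragment and reaches $2^{O(n)}$ structures from each of its structures of size $n$.
\end{prop}

\begin{proof}
Without copar, take the deletions of Lemma~\ref{lem:time} as steps. They are complete by Lemma~\ref{lem:paths}(i), and from $R$ they reach only structures $R|X$.

Without seq, write a structure as a copar of \emph{goals}, none of which is a proper copar. A step picks a goal of least size. It either annihilates a goal $[a,\bar a]$, or uses two switches to replace a goal $[(A\otimes B),U,V]$ with $([A,U]\otimes[B,V])$. Both factors must differ from $\circ$, but $A=B=\circ$ is allowed. These steps are the axiom, tensor and mix rules of the sequent calculus, and goals can be solved in any order. So the system is complete by Theorem~\ref{thm:gug}(iii).

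Every goal reached from $R$ has the form $R|X$, and we identify it with $X$. The goals produced by splitting $X$, its \emph{children}, are determined by a bipartition of $X$. We regard the goals of $R$ as the children of the set of all occurrences. The children of a picked goal are smaller than all other goals, so they are solved before any other goal is picked. Hence the sets that have a child among the current goals form a chain $X_1\supset\dots\supset X_r$. The set $X_{i+1}$ lies in a child of $X_i$ that was picked while another child was waiting, so $|X_{i+1}|\le|X_i|/2$. The current structure is determined by $X_1$ and three subsets of each $X_i$: one side of the bipartition, the union of its current children, and $X_{i+1}$. This takes $O(n)$ bits.
\end{proof}

In both systems the successors of a structure can be listed in time $2^{O(n)}$, so both fragments are decidable in time $2^{O(n)}$. Our main result is that no complete search system achieves this reduction for $\BV$.

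\begin{thm}\label{thm:main}
There are $\varepsilon>0$ and, for all large even $n$, provable structures $R_n$ of size $O(n)$ with the following property. In every complete search system, the chains from $R_n$ to $\circ$ together visit at least $2^{\varepsilon n\log n}$ different structures.
\end{thm}

\section{Copar and Seq Together}

We first represent a problem on graphs by structures, and then represent simple nondeterministic programs by graphs.

\subsection{Plugs and Sockets}

\begin{defi}
A \emph{board} consists of a finite directed graph and finitely many \emph{plugs} and \emph{sockets}. The vertices are divided into \emph{early} and \emph{late} ones, with no arc between the two classes. Each plug and each socket has a name, an early vertex and a late vertex. A \emph{connection} is a name-preserving bijection between plugs and sockets. Putting a plug with vertices $L,M$ into a socket with vertices $X,Y$ adds the early arc $X\to L$ and the late arc $M\to Y$. The connection is \emph{acyclic} if the resulting graph is.
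\end{defi}

\begin{defi}
Take the names of a board $\mathcal B$ to be atoms, no two of them dual. The structure $R_{\mathcal B}$ is the par of the components described below, where $z,x,y,l,m$ are fresh each time. Each vertex $V$ has two lists of atoms, $\In(V)$ and $\Out(V)$.
\begin{itemize}
\item An arc $X\to Y$ puts $z$ in $\Out(X)$ and $\bar z$ in $\In(Y)$.
\item A socket with name $c$ and vertices $X,Y$ puts $x$ in $\Out(X)$ and $\bar y$ in $\In(Y)$. It has the component $\sq{\bar x;\bar c;y}$.
\item A plug with name $c$ and vertices $L,M$ puts $\bar l$ in $\In(L)$ and $m$ in $\Out(M)$. It has the component $(c\otimes\sq{l;\bar m})$, whose \emph{head} is $c$.
\item A vertex $V$ has the component $\sq{[\In(V)];[\Out(V)]}$.
\end{itemize}
Only names and their duals are repeated, so the linkings of $R_{\mathcal B}$ are the connections of $\mathcal B$.
\end{defi}

\begin{lem}\label{lem:board}
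A linking of $R_{\mathcal B}$ is correct if and only if it is an acyclic connection.
\end{lem}

\begin{proof}
In the precedence graph, every link in $\In(V)$ has an arc to every link in $\Out(V)$. If we order all copars with the head first, an added arc $X\to L$ gives the path $x\to c\to l$. So a cycle of early vertices gives a cycle of links. If we order them with the head last, an added arc $M\to Y$ gives $m\to c\to y$. So a cycle of late vertices also gives a cycle of links. By Lemma~\ref{lem:paths}(i), a correct linking is acyclic.

Conversely, assign real times to the vertices so that they increase along all arcs, with the early vertices before the late ones. Lemma~\ref{lem:plug} replaces each socket and its plug with $\sq{\bar x;l;\bar m;y}$. Give the link $z$ of an arc a time strictly between those of its ends. Place $x$ and then $l$ between $X$ and $L$, and place $m$ and then $y$ between $M$ and $Y$. All precedences now increase time, and Lemma~\ref{lem:time} applies.
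\end{proof}

\subsection{Moving Values along Permutations}

\begin{defi}
A \emph{program} consists of a number $N$ and finitely many \emph{wires}, \emph{shuffles} and \emph{tests}. A test has the form $u\le v$ for wires $u,v$. A shuffle of width $w\ge1$ and arity $d\ge1$ has input wires $I(i,s)$ and output wires $O(j,s)$, for $1\le i,j\le w$ and $1\le s\le d$. Each wire is either a constant with a value in $\{0,\dots,N-1\}$, or fills exactly one output position. Any wire may be used as an input any number of times. The \emph{size} of the program is $N$ plus the number of wires and tests.

A \emph{run} chooses a permutation $\pi$ for each shuffle, and then $O(j,s)$ \emph{copies} $I(\pi(j),s)$. The run is \emph{accepting} if following copies from any wire ends at a constant, and the values so assigned to the wires satisfy all tests.
\end{defi}

\begin{lem}\label{lem:program}
From a program one can construct, in linear time, a board of linear size whose acyclic connections correspond bijectively to the accepting runs.
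\end{lem}

\begin{proof}
The late vertices are those of a path $\tau_0\to\dots\to\tau_N$, and two vertices $v^-,v^+$ for each wire $v$. A constant $v$ with value $y$ has arcs $\tau_y\to v^-$ and $v^+\to\tau_{y+1}$. A test $u\le v$ has the arc $u^-\to v^+$.

Each shuffle has its own early vertices: a path $\alpha_1\to\dots\to\alpha_{w+1}$, and $\beta_1,\dots,\beta_w$. For each $s\le d$ it has two fresh names, with the following sockets and plugs for all $i,j\le w$.
\[
\begin{array}{c|c|c}
\text{name}&\text{vertices of the sockets}&\text{vertices of the plugs}\\ \hline
c_s & \alpha_i,\ I(i,s)^+ & \beta_j,\ O(j,s)^+\\
c'_s & \beta_j,\ O(j,s)^- & \alpha_{i+1},\ I(i,s)^-
\end{array}
\]
A connection gives permutations $\sigma_s$ and $\sigma'_s$, each sending $j$ to the index $i$ matched with it. For all $j,s,s'$ it adds the path
\[
\alpha_{\sigma_s(j)}\to\beta_j\to\alpha_{\sigma'_{s'}(j)+1}.
\]
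If there is no cycle, then $\sigma_s(j)\le\sigma'_{s'}(j)$ for all $j$. Both sides have the same sum over $j$, so all $2d$ permutations are equal. Conversely, if they all equal $\pi$, then placing $\beta_j$ between $\alpha_{\pi(j)}$ and $\alpha_{\pi(j)+1}$ shows that there is no early cycle. Thus the connections without early cycles are the runs.

A run adds the late arcs $u^-\to v^-$ and $v^+\to u^+$ whenever $v$ copies $u$. If copying is circular, there is a cycle. Otherwise every wire $v$ has a value $y$, and there are paths from $\tau_y$ to $v^-$ and from $v^+$ to $\tau_{y+1}$. A failed test then closes a cycle. If the run is accepting, list the late vertices as follows. For $y=0,\dots,N-1$, take $\tau_y$, then the $v^-$ of value $y$ by increasing distance of $v$ from its constant, and then the $v^+$ of value $y$ by decreasing distance. End with $\tau_N$. Every arc goes forward in this list.
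\end{proof}

\subsection{Counting Structures}

We now construct $R_n$. There is $\theta>0$ such that, for all large even $n$, some cubic graph on $n$ vertices has at least $\theta|U|$ edges leaving each set $U$ of at most $n/2$ vertices \cite{Bol88}. Fix such a graph, orient its edges, and number them $1,\dots,w$, where $w=3n/2$. Put $\delta=\theta/(9+3\theta)$.

\begin{lem}\label{lem:expand}
If the edges are partitioned into two sets of at least $w/3$ edges each, then at least $\delta n$ vertices meet both sets.
\end{lem}

\begin{proof}
Let $U_0$ be the set of these vertices, and let $U_1,U_2$ consist of those that meet only the first or only the second set. We may assume $|U_1|\le n/2$. Counting the ends of the edges in the first set gives $|U_0|+|U_1|\ge n/3$. Every edge leaving $U_1$ has its other end in $U_0$, so $\theta|U_1|\le3|U_0|$.
\end{proof}

Consider all colourings $\chi$ of the vertices, proper or not, with $q=\lfloor\sqrt n\rfloor$ colours. The \emph{profile} of $\chi$ is the multiset of the pairs $(\chi(u),\chi(v))$ over all edges $(u,v)$. There are at most $2^{w+q^2}\le2^{3n}$ profiles. We fix one whose set $\mathcal C$ of colourings satisfies
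\begin{equation}\label{eq:many}
|\mathcal C|\ge q^n2^{-3n}.
\end{equation}
Take the program with $N=q$ and one shuffle of width $w$ and arity $2$, whose inputs are constants listing this profile. The outputs $O(e,1),O(e,2)$ stand for the ends of the edge $e$. Tests in both directions equate the three wires that stand for the same vertex. Every accepting run $\pi$ induces a colouring, and $\pi(e)$ determines the colours of both ends of $e$. Every $\chi\in\mathcal C$ is induced by some accepting run.

Let $\mathcal B$ be the board of this program. We add probes that will let us recognize the edges inside any structure of a proof. In $R_{\mathcal B}$, put a fresh atom $p_e$ in $\Out(\beta_e)$ and a fresh atom $\bar r_i$ in $\In(\alpha_{i+1})$, for all $e,i\le w$. Then $R_n$ is the par of the resulting structure with
\begin{align*}
K&=\big\langle\,[\sq{a_1;\bar g;r_1;\dots;a_w;\bar g;r_w},\bar t_1,\dots,\bar t_w]\ ;\
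[\sq{\bar h;\bar b_1;\dots;\bar h;\bar b_w},\bar t'_1,\dots,\bar t'_w]\,\big\rangle,\\
W_i&=\sq{\bar a_i;\bar k;b_i}\qquad(1\le i\le w),\\
H_e&=(k\otimes\sq{\bar p_e;t_e;g;h;t'_e})\qquad(1\le e\le w).
\end{align*}
The remaining atoms here are fresh as well, and $R_n$ has size $O(n)$. The atoms $k,g,h$ are repeated. We write $k_e,g_e,h_e$ for their occurrences in $H_e$. We write $\bar k_i$ for the occurrence in $W_i$, and $\bar g_i,\bar h_i$ for the $i$-th occurrences in $K$.

\begin{lem}\label{lem:linkings}
The correct linkings of $R_n$ correspond bijectively to the accepting runs. The linking of a run $\pi$ joins $k_e,g_e,h_e$ to $\bar k_{\pi(e)},\bar g_{\pi(e)},\bar h_{\pi(e)}$.
\end{lem}

\begin{proof}
Take a correct linking. The cycles found in the proof of Lemma~\ref{lem:board} would also be present in $R_n$, so its connection on $\mathcal B$ is an accepting run $\pi$. Let $\kappa,\gamma,\eta$ be the permutations by which it links $k,g,h$. We apply Lemma~\ref{lem:paths}(i) three times.

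With heads first, the added arc $\alpha_{\pi(e)}\to\beta_e$ continues through the links of $p_e$, $g_e$ and $r_{\gamma(e)}$ into $\alpha_{\gamma(e)+1}$. So $\pi(e)\le\gamma(e)$. With heads first, there is also the path $a_{\kappa(e)}\to k_e\to g_e$, so $\kappa(e)\le\gamma(e)$ by the order in $K$. With heads last, there is the path $h_e\to k_e\to b_{\kappa(e)}$, so $\eta(e)\le\kappa(e)$. Since all four maps are permutations, they are equal.

Conversely, take an accepting run $\pi$, plug in all copars by Lemma~\ref{lem:plug}, and assign times as in Lemma~\ref{lem:board}. For $i=\pi(e)$, place $a_i,p_e,t_e,g_e,r_i$ in this order between $\beta_e$ and $\alpha_{i+1}$. After everything else, place the triples $h_e,t'_e,b_i$ by increasing $i$. All precedences increase time, so Lemma~\ref{lem:time} applies.
\end{proof}

Let $Q$ occur in a proof of $R_n$ with run $\pi$. The precedence graph of $R_n$ under this linking has a path from the link of $\bar g_i$ through $a_{\pi(e)}$ to that of $k_e$ when $i<\pi(e)$. It has a path from the link of $k_e$ through $b_{\pi(e)}$ to that of $\bar h_i$ when $i>\pi(e)$. So Lemma~\ref{lem:paths}(ii) gives, for occurrences $k_e$ and $o$ surviving in $Q$:
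\begin{align}
&\text{if $o$ is in the link of $\bar g_i$ and $k_e\wk o$, then $\pi(e)\le i$;}\label{eq:early}\\
&\text{if $o$ is in the link of $\bar h_i$ and $o\wk k_e$, then $\pi(e)\ge i$.}\label{eq:late}
\end{align}

\begin{defi}
An edge $e$ is \emph{open} at $Q$ if $k_e,g_e,h_e$ all survive in $Q$, and \emph{decided} otherwise. An open edge is \emph{visible} if $t_e$ and $t'_e$ also survive.
\end{defi}

\begin{lem}\label{lem:visible}
At every structure $Q$ in a proof of $R_n$, at most one open edge is not visible.
\end{lem}

\begin{proof}
Let $e$ be open and not visible, and put $i=\pi(e)$. We first show that $k_e\cop\bar g_i$ and $k_e\cop\bar h_i$ in $Q$.

Neither $k_e\bef\bar h_i$ nor $\bar g_i\bef k_e$ can hold at or below $Q$. Indeed, $k_e\cop h_e$ and $k_e\cop g_e$, so (F1) would give $h_e\wk\bar h_i$ or $\bar g_i\wk g_e$, although these pairs are linked. Suppose that $t_e$ has been annihilated, and consider the conclusion of that instance. By (F2), it satisfies $k_e\cop\bar t_e\bef\bar h_i$. Hence $k_e\wk\bar h_i$, and so $k_e\cop\bar h_i$. Then $\bar g_i\bef\bar h_i\cop k_e$ gives $\bar g_i\wk k_e$, and so $k_e\cop\bar g_i$. If instead $t'_e$ has been annihilated, we argue symmetrically, starting from $\bar g_i\bef\bar t'_e\cop k_e$. Both relations persist up to $Q$.

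Now let $f$ be a second such edge, and assume $i<j=\pi(f)$. From $k_e\cop\bar g_i\bef\bar g_j\bef\bar h_i\cop k_e$ we get $k_e\wk\bar g_j$ and $\bar g_j\wk k_e$. Thus $k_e\cop\bar g_j$, and
\[
\bar g_i\cop k_e\cop\bar g_j\cop k_f\cop\bar h_j .
\]
On the other hand, \eqref{eq:early} excludes $k_f\cop\bar g_i$, and \eqref{eq:late} excludes $\bar h_j\cop k_e$. So $k_f,\bar g_i,\bar g_j,\bar h_j,k_e$ is a path in the complement of $\cop$ on the same five occurrences. This contradicts (F3).
\end{proof}

We are now ready to prove the lower bound.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a complete search system. For each $\chi\in\mathcal C$ choose an accepting run that induces it, and let $\lambda$ be its linking. The system has a chain from $R_n^\lambda$ to $\circ$. By closure under renamings, it has a chain $\Pi_\chi$ from $R_n$ to $\circ$ with linking $\lambda$. Each step decides at most one edge, so $\Pi_\chi$ visits a structure $Q_\chi$ at which exactly $\lfloor w/2\rfloor$ edges are decided. The \emph{signature} of $\chi$ consists of the structure $Q_\chi$, without its tracing, and the set of occurrences of $R_n$ that survive in it. This set determines which edges are decided and which are visible.

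Suppose that $\chi$ and $\chi'$, with runs $\pi$ and $\pi'$, have the same signature, with structure $Q$. The two proofs label the occurrences of $Q$ with occurrences of $R_n$, possibly in different ways. The labellings agree on $t_e$ and $t'_e$, since these atoms occur only once. They also agree on the occurrences of $\bar g$ and $\bar h$: the same ones survive, and $\bef$ orders them linearly as in $K$.

Compose the part of $\Pi_\chi$ below $Q$ with the part of $\Pi_{\chi'}$ above $Q$, and trace the occurrences from the bottom. The result is a proof of $R_n$. By Lemma~\ref{lem:linkings}, its linking belongs to an accepting run $\pi''$.

If $e$ is decided at $Q$, then one of $k_e,g_e,h_e$ is annihilated in the lower part, so $\pi''(e)=\pi(e)$.

If $e$ is visible, let $o$ and $o'$ be the occurrences of $Q$ that $\Pi_{\chi'}$ labels $g_e$ and $h_e$. Then $t_e\bef o$ and $o'\bef t'_e$ in $Q$, and the upper part links $o$ to $\bar g_{\pi'(e)}$ and $o'$ to $\bar h_{\pi'(e)}$. The occurrence that the composed proof labels $k_e$ satisfies $k_e\cop t_e$ and $k_e\cop t'_e$. By (F1), $k_e\wk o$ and $o'\wk k_e$. Applying \eqref{eq:early} and \eqref{eq:late} to the composed proof gives $\pi''(e)=\pi'(e)$.

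Hence the colouring induced by $\pi''$ agrees with both $\chi$ and $\chi'$ at every vertex that meets a decided edge and a visible edge. By Lemmas~\ref{lem:expand} and~\ref{lem:visible}, there are at least $\delta n-2$ such vertices, and they depend only on the signature. So at most $q^{n-\delta n+2}$ colourings share a signature. Each structure belongs to at most $2^{O(n)}$ signatures. By \eqref{eq:many}, the number of different structures $Q_\chi$ is at least $q^{\delta n-2}\,2^{-O(n)}=2^{\Omega(n\log n)}$.
\end{proof}

\begin{rem}
Suppose that the system is also closed under contexts, and let $z$ be a fresh atom. Then all the structures $\sq{Q_\chi;z}$ are reachable from $\sq{R_n;z}$. So for such systems the bound on reachable structures also holds for unprovable goals.
\end{rem}

\subsection{Relation with Branching Calculi}

One may hope to do better by leaving the rules of $\BV$, for instance with decorated sequents and rules with two premises. The following notion assumes nothing about the syntax of such a calculus. Unlike a structure, a state here records which occurrences of the goal it contains.

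\begin{defi}
A \emph{table} for $R$ is a finite set of \emph{states} and \emph{rules}. Each state has a set of occurrences of $R$ as its \emph{support}, and the support of a distinguished root state contains all occurrences. A rule replaces a state with at most two items, each a state or a link, which partition its support. Applying rules from the root until only links remain produces a linking. We require that the linkings so produced are exactly the correct ones.
\end{defi}

For a structure of size $n$ without seq, the sequent calculus is a table with $2^{O(n)}$ states.

\begin{thm}\label{thm:branch}
Every table for $R_n$ has $2^{\Omega(n\log n)}$ states.
\end{thm}

\begin{proof}
Let the weight of an item be the number of occurrences $k_e$ in it. For each $\chi\in\mathcal C$, take a tree of rules that produces the linking of a run inducing $\chi$. Walking from the root to a heaviest item at each rule, we reach a state of weight between $w/3$ and $2w/3$. Suppose that $\chi$ and $\chi'$ lead to the same state. Replacing the subtree at this state in the first tree with that in the second produces a correct linking. Its run agrees with the second run on the edges $e$ with $k_e$ in the support, and with the first run on the others. By Lemma~\ref{lem:expand}, $\chi$ and $\chi'$ agree on at least $\delta n$ vertices that depend only on the state. By \eqref{eq:many}, there are at least $q^{\delta n}2^{-3n}$ states.
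\end{proof}

\section{Proof Search and Nondeterministic Linear Time}

We now turn to arbitrary decision procedures. An input of size $n$ is a fixed number of functions from $\{0,\dots,n-1\}$ to itself, that is, $O(n)$ words of $O(\log n)$ bits. The class $\NLIN$ consists of the problems accepted in $O(n)$ steps by a nondeterministic random access machine whose registers hold numbers of magnitude $O(n)$. It contains Karp's $21$ problems, but few natural problems are known to be hard for it under linear-time reductions, and propositional satisfiability is not expected to be one of them \cite{Gra94,CG06}. A structure is given to such a machine as a syntax tree with consecutively numbered atoms. We use the following characterization; see also \cite[Theorem~1]{CG06}.

\begin{thm}[Grandjean and Olive \cite{GO04}]\label{thm:go}
For every problem in $\NLIN$ there is a sentence $\exists f_1\dots\exists f_p\,\forall x\,\psi$ that holds on an input of size $n\ge2$ exactly if the input is accepted. Here the $f_i$ range over unary functions, and $\psi$ is a Boolean combination of equations between terms built from $x$, $0$, the successor function on $\{0,\dots,n-1\}$, the input functions and the $f_i$.
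\end{thm}

A shuffle uses each input position once, whereas a function value may be needed many times. We overcome this by passing a value on after each use, as in offline memory checking \cite{BEGKN94}.

\begin{lem}[Selection]\label{lem:select}
Let $\rho_1,\dots,\rho_p$, with $p\ge1$, be $d$-tuples of wires of a program. One additional shuffle of width $p+m$ provides new tuples $o_1,\dots,o_m$ such that, in the runs without circular copying, each $o_j$ has the value of some $\rho_i$. Every assignment of an index $i$ to each $j$ can be realized.
\end{lem}

\begin{proof}
The inputs are $\rho_1,\dots,\rho_p,o_1,\dots,o_m$. The outputs are $o_1,\dots,o_m$ and $p$ unused tuples. Unless copying is circular, following copies from $o_j$ leads to some $\rho_i$. Conversely, given an assignment, form for each $i$ the list of $\rho_i$, the tuples assigned to it, and the $i$-th unused tuple. Let each later member of the list copy the previous one. This uses each input exactly once.
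\end{proof}

We say that the $o_j$ are \emph{selected} from the rows $\rho_i$.

\begin{defi}
A \emph{plug structure} is a structure given as $[T,(c_1\otimes A_1),\dots,(c_m\otimes A_m)]$, where $T$ and the $A_i$ contain no copar, the atoms $c_i$ occur only as the displayed heads, and their duals occur only in $T$.
\end{defi}

\begin{thm}\label{thm:nlin}
Provability of plug structures is $\NLIN$-complete under linear-time reductions on random access machines. In particular, provability in $\BV$ is $\NLIN$-hard. Hardness holds for pars of components with at most three atom occurrences each.
\end{thm}

\begin{proof}
For membership, guess a linking and a time for each link. Replace each linked $\bar c_i$ with $A_i$ and drop the copars. Compute the least and the greatest time below each node, and check that at each seq the left part ends before the right part begins. By Lemmas~\ref{lem:paths}, \ref{lem:time} and~\ref{lem:plug}, some guess succeeds if and only if the structure is provable.

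For hardness, take a sentence as in Theorem~\ref{thm:go} and an input of size $n\ge2$. We build a program with $N=n+1$ and a constant wire for each value. An equality is expressed by two tests. All selections from the same list of rows share one shuffle.
\begin{enumerate}
\item For each quantified function $f$ and each $y<n$, select a wire $f[y]$ from the constants $0,\dots,n-1$. For the input functions and the successor, $f[y]$ is the appropriate constant.
\item For each $x<n$ and each subterm $t$ in $\psi$, select a wire $z[x,t]$ from the same constants. For the terms $x$ and $0$, use the appropriate constant instead. For each subterm $f(t)$, select a pair from the rows $(y,f[y])$, $y<n$, and equate it with $(z[x,t],z[x,f(t)])$. This forces each $z[x,t]$ to be the value of $t$ at $x$.
\item For each $x<n$ and each equation of $\psi$, let $u,v$ be the wires of its sides. Obtain wires $u',v'$ with values $u+1,v+1$ by selecting from the constant rows $(y,y+1)$, $y<n$, and equating the first entries with $u$ and $v$. Select $(b,v_1,v_2,v_3,v_4)$ from the three rows
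\[
(1,u,v,v,u),\qquad(0,u',v,0,0),\qquad(0,v',u,0,0),
\]
and test $v_1\le v_2$ and $v_3\le v_4$. Exactly one row passes, and then $b$ is the truth value of the equation.
\item For each $x<n$, equate the tuple of these truth values with a tuple selected from the constant rows that satisfy $\psi$. If there are no such rows, add the test $1\le0$ instead.
\end{enumerate}
Each list of rows consists of wires introduced earlier, so Lemma~\ref{lem:select} applies at every stage. The program has size $O(n)$, and it has an accepting run if and only if the sentence holds. Lemmas~\ref{lem:program} and~\ref{lem:board} turn it, in linear time, into a plug structure of size $O(n)$ that is provable in exactly this case.

To bound the components, first replace each vertex of the board with a directed path. Give each arc, plug or socket that contributes to its list $\In$ a separate vertex of the path. Then do the same, further along the path, for those that contribute to $\Out$. The size stays linear and the acyclic connections are unchanged. Every component now has at most three atom occurrences.
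\end{proof}

\begin{cor}\label{cor:time}
If provability of $\BV$ structures of size $n$ is decidable in time $2^{O(n)}$, then every problem in $\NLIN$ is decidable in time $2^{O(n)}$. The same holds with $2^{o(n\log n)}$ in place of $2^{O(n)}$. For provability of plug structures, both implications are equivalences.
\end{cor}

\section{Discussion}

We have determined the worst-case size of the search space of $\BV$, up to the constant in the exponent, for all complete systems that are closed under renamings and annihilate at most one pair of atoms per step. Side conditions can still give large savings on particular goals, and they may lower that constant. They cannot recover the single exponential bound that holds when either seq or copar is absent. This gives a precise form to the difficulty observed in \cite{Kah14}, and it complements Tiu's theorem on the depth of inference \cite{Tiu06} with a theorem on its breadth.

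Theorems~\ref{thm:main} and~\ref{thm:branch} do not bound the time needed to find a single proof. Our statement on running time is the implication of Corollary~\ref{cor:time}. The structures $R_n$ use linearly many different atoms, and a growing alphabet is necessary for Theorem~\ref{thm:main}, since a fixed one admits only $2^{O(n)}$ structures of size $n$.

We have not shown that provability of arbitrary $\BV$ structures belongs to $\NLIN$. This would require certificates of $O(n)$ words that can be checked in linear time, also in the presence of nested copars. For plug structures, a linking with a time for each link is such a certificate. Finding one for all of $\BV$ is a topic for future work.

\begin{thebibliography}{99}

\bibitem{BEGKN94}
M.~Blum, W.~Evans, P.~Gemmell, S.~Kannan, and M.~Naor.
Checking the correctness of memories.
\emph{Algorithmica}, 12:225--244, 1994.

\bibitem{Bol88}
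B.~Bollob\'as.
The isoperimetric number of random regular graphs.
\emph{European Journal of Combinatorics}, 9:241--244, 1988.

\bibitem{BCMS16}
S.~Bova, F.~Capelli, S.~Mengel, and F.~Slivovsky.
Knowledge compilation meets communication complexity.
In \emph{IJCAI 2016}, pages 1008--1014, 2016.

\bibitem{Bru02}
P.~Bruscoli.
A purely logical account of sequentiality in proof search.
In \emph{ICLP 2002}, LNCS 2401, pages 302--316. Springer, 2002.

\bibitem{BG09}
P.~Bruscoli and A.~Guglielmi.
On the proof complexity of deep inference.
\emph{ACM Transactions on Computational Logic}, 10(2), 2009.

\bibitem{CG06}
P.~Chapdelaine and E.~Grandjean.
Lower bounds and complete problems in nondeterministic linear time and sublinear space complexity classes.
arXiv:cs/0606058, 2006.

\bibitem{CGS11}
K.~Chaudhuri, N.~Guenot, and L.~Stra{\ss}burger.
The focused calculus of structures.
In \emph{CSL 2011}, LIPIcs 12, pages 159--173, 2011.

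\bibitem{Gra94}
E.~Grandjean.
Linear time algorithms and NP-complete problems.
\emph{SIAM Journal on Computing}, 23(3):573--597, 1994.

\bibitem{GO04}
E.~Grandjean and F.~Olive.
Graph properties checkable in linear time in the number of vertices.
\emph{Journal of Computer and System Sciences}, 68:546--597, 2004.

\bibitem{Gug07}
A.~Guglielmi.
A system of interaction and structure.
\emph{ACM Transactions on Computational Logic}, 8(1):1--64, 2007.

\bibitem{JS82}
M.~Jerrum and M.~Snir.
Some exact complexity results for straight-line computations over semirings.
\emph{Journal of the ACM}, 29(3):874--897, 1982.

\bibitem{KahTh}
O.~Kahramano\u{g}ullar{\i}.
\emph{Nondeterminism and Language Design in Deep Inference}.
PhD thesis, TU Dresden, 2006.

\bibitem{Kah06}
O.~Kahramano\u{g}ullar{\i}.
Reducing nondeterminism in the calculus of structures.
In \emph{LPAR 2006}, LNCS 4246, pages 272--286. Springer, 2006.

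\bibitem{Kah08}
O.~Kahramano\u{g}ullar{\i}.
System BV is NP-complete.
\emph{Annals of Pure and Applied Logic}, 152:107--121, 2008.

\bibitem{Kah14}
O.~Kahramano\u{g}ullar{\i}.
Interaction and depth against nondeterminism in proof search.
\emph{Logical Methods in Computer Science}, 10(2:5):1--49, 2014.

\bibitem{NS23}
L.~T.~D. Nguy\~{\^e}n and L.~Stra{\ss}burger.
A system of interaction and structure III: The complexity of BV and pomset logic.
\emph{Logical Methods in Computer Science}, 19(4):25:1--25:60, 2023.

\bibitem{Ret97}
C.~Retor\'e.
Pomset logic: A non-commutative extension of classical linear logic.
In \emph{TLCA 1997}, LNCS 1210, pages 300--318. Springer, 1997.

\bibitem{Tiu06}
A.~Tiu.
A system of interaction and structure II: The need for deep inference.
\emph{Logical Methods in Computer Science}, 2(2:4):1--24, 2006.

\end{thebibliography}
\end{document}
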